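\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim*}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\arabic*)}

\newcommand{\up}{{\uparrow}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Prop}{\mathbf{Prop}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\nx}{{\bigcirc}}
\newcommand{\al}{\mathsf{A}}

\title{Schematic Validity for Iterated Truthful Announcements in S5\\
Is Decidable Exactly When There Is a Bystander}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principle of public announcement is schematically valid if all its substitution instances are valid. We study this notion over S5 for the language in which announcements can be nested and combined by tests, choice, composition, and Kleene star. A bystander is an agent who may be mentioned in the instances but not in the principle. There are two main results. The first states that schematic validity for truthful announcements is decidable if there is a bystander, and is not recursively enumerable otherwise. Decidability holds even though ordinary validity is $\Pi^1_1$-hard with two agents. With two bystanders it extends to believed, possibly false, announcements, provided that every announced formula has a satisfiable instance. The second result states that, given a bystander, only trivial schemas of the truthful language guarantee success or eventual self-refutation. Given two, one can decide whether a satisfiable epistemic schema guarantees any given finite eventual or strong eventual notion. We also show that decidability is lost on adding iteration through all ordinals or, for at least two agents, common knowledge or believed announcements of contradictions.
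\end{abstract}

\section{Introduction}

Public announcement logic~\cite{Plaza} is not closed under substitution. The formula $[!p]p$, which says that $p$ holds after it has been announced, is valid. It ceases to be valid when $p$ is replaced by the Moore sentence $p\land\neg\Box p$. A valid formula may therefore depend on the fact that proposition letters never change their truth values. The laws that hold whatever is being said are the \emph{schematic validities}, the formulas all of whose substitution instances are valid. They form the \emph{substitution core} of the logic.

Van Benthem~\cite{vanBenthem} asked whether the core is decidable. Holliday, Hoshi, and Icard~\cite{HHI13} proved that it is, for finitely many fully introspective agents and for infinitely many arbitrary agents, even with relativized common knowledge. They also axiomatized the core for infinitely many agents~\cite{HHI12}. Their languages have no iteration, so a formula refers to only finitely many updates.

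Iteration makes ordinary validity much harder. Miller and Moss~\cite{MillerMoss} showed that satisfiability for iterated announcements is $\Sigma^1_1$-complete, and their lower bound transfers to two-agent S5 (Proposition~\ref{prop:MM}). For single-agent S5, Li and Wang~\cite{LiWang} obtained an axiomatization and decidability.

Iteration also gives rise to new kinds of Moorean behavior. Holliday and Icard~\cite{HollidayIcard} studied formulas that become false after finitely many repetitions, and {\AA}gotnes, van Ditmarsch, and Wang~\cite{TrueLies} studied repeated lies. Yamada~\cite{Yamada} classified the eventual, strong eventual, and transfinite versions of success, self-refutation, true lies, and impossible lies. One of his results is that, in K45, an epistemic formula $\varphi$ is transfinitely eventually self-refuting iff it is equivalent to $\varphi\land\neg C_G\varphi$, where $C_G$ is common belief. That notion is thus a matter of logical form. He also showed that, with two agents, this form does not guarantee refutation at a finite stage. This leads us to ask what logical form does determine about finitely repeated announcements, which is van Benthem's question for the language with iteration.

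In this paper, we answer the question over S5. The answer depends on whether there is a \emph{bystander}, an agent who may occur in substitution instances but does not occur in the principle itself. In the setting of~\cite{HHI12}, where there are infinitely many agents, every principle has bystanders. We know of no earlier decidability result for the core in the presence of iteration.

Our first main result, Theorem~\ref{thm:dichotomy}, is summarized in Table~\ref{tab:summary}. With a bystander, the core of the logic of iterated truthful announcements is decidable. Announced formulas may themselves contain iterated announcements, to any depth. Moreover, one fixed substitution refutes every principle outside the core. Without a bystander, the core has no recursive axiomatization, even for a single agent. With two bystanders, decidability extends to lies, as long as no contradiction is announced.

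\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Agents in principles & Validity & Core, no bystander & Core, with a bystander\\\hline
one & decidable~\cite{LiWang} & not r.e. & decidable\\\hline
two or more & $\Pi^1_1$-hard~\cite{MillerMoss} & not r.e. & decidable\\\hline
\end{tabular}
\caption{Iterated truthful announcements over S5. The last two columns are proved here.}
\label{tab:summary}
\end{table}

Our second main result, Theorem~\ref{thm:forms}, returns to the eventual notions. Given a bystander, every truthful schema with a satisfiable instance has an instance that can be truthfully announced forever. Thus no refinement of the Moore schema in this language guarantees finite self-refutation, except by being contradictory.

Several ingredients come from earlier work. Valuations that depend on the current submodel, and the use of further agents to turn them into substitutions, go back to~\cite{HHI12}. The treatment of announcements as operators under composition is developed in~\cite{YamadaOperators}. Describing knowledge and time by trees of bounded depth, and coding such descriptions in monadic second-order logic, are familiar from~\cite{HalpernVardi,GKWZ}. Two further steps are needed here. First, distinct sequences of announcements can produce the same update in every model, and we need a normal form for such sequences (Lemma~\ref{lem:normal}). Second, a repeated announcement depends on states at unbounded distance, and we show that a model in which the updates are correct near one state can be repaired everywhere (Lemma~\ref{lem:repair}).

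Section~\ref{sec:basic} fixes the language and recalls two known results. Section~\ref{sec:context} introduces schematic validity and context models. Section~\ref{sec:lemmas} contains the lemmas, Section~\ref{sec:main} states and discusses the main results, and Section~\ref{sec:conclusion} concludes.

\section{Basic definitions and properties}\label{sec:basic}

Let $\Prop$ be a countably infinite set of proposition letters. Throughout, $G$ is a nonempty finite set of agents and $H\supseteq G$ is a possibly larger set. The definitions in this section apply to $H$ as well.

\begin{definition}
The \emph{formulas} and \emph{programs} of $\Lang^*(G)$ are given by
\begin{align*}
\varphi&::=\top\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_i\varphi\mid[\pi]\varphi
\qquad(p\in\Prop,\ i\in G),\\
\pi&::=\up\varphi\mid{?}\varphi\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*.
\end{align*}
The program-free formulas form the epistemic language $\Lang(G)$. We write $!\varphi$ for $?\varphi;\up\varphi$, and call a formula \emph{truthful} if $\up$ occurs in it only through this abbreviation. A formula $\varphi$ is \emph{announced in} $\theta$ if $\up\varphi$ occurs anywhere in $\theta$. Subformulas include those inside programs. The \emph{depth} of a formula is the greatest number of nested operators $\Box_i$ in it.
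\end{definition}

\begin{definition}\label{def:truth}
A \emph{model} is a tuple $M=(W,\{R_i\}_{i\in G},V)$, where $W\neq\varnothing$, each $R_i$ is an equivalence relation on $W$, and $V\colon\Prop\to2^W$. Formulas are evaluated at a \emph{context} $X\subseteq W$ and a state $w\in W$. The Boolean clauses are as usual, and
\begin{align*}
M,X,w\models p&\iff w\in V(p),\\
M,X,w\models\Box_i\varphi&\iff M,X,v\models\varphi\text{ for all }v\in R_i(w)\cap X,\\
M,X,w\models[\pi]\varphi&\iff M,Y,w\models\varphi\text{ whenever $\pi$ leads at $w$ from $X$ to $Y$}.
\end{align*}
The program $\up\varphi$ leads from $X$ to
\[
X\cdot\varphi:=\{v\in X: M,X,v\models\varphi\}.
\]
The test $?\varphi$ leads at $w$ from $X$ to $X$ if $M,X,w\models\varphi$, and nowhere otherwise. The operations $;$, $\cup$, and $^*$ are composition, union, and reflexive transitive closure. A formula is \emph{valid} if it holds at $M,W,w$ for all $M$ and $w$, and \emph{satisfiable} if its negation is not valid.
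\end{definition}

The context $X$ represents the model with relations $R_i\cap(W\times X)$. Hence $\up\varphi$ is the believed announcement of~\cite{GG,TrueLies}, applied to an initial S5 model. If a truthful formula is evaluated at a state belonging to the context, then throughout the evaluation the current state belongs to the current context. For such formulas we obtain the usual state-elimination semantics.

A formula $\varphi$ is \emph{successful} if $[!\varphi]\varphi$ is valid, and \emph{self-refuting} if $[!\varphi]\neg\varphi$ is valid. Put $\varphi^{(1)}:=\varphi$ and $\varphi^{(0)}:=\neg\varphi$. For $i,j\in\{0,1\}$, the eventual notion $E_{ij}(\varphi)$ and the strong eventual notion $SE_{ij}(\varphi)$ of~\cite{Yamada}, taken over initial S5 models, assert respectively the validity of
\begin{equation}\label{eq:eventual}
\varphi^{(i)}\to\langle\up\varphi;(\up\varphi)^*\rangle\varphi^{(j)}
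\qquad\text{and}\qquad
\varphi^{(i)}\to\langle(\up\varphi)^*\rangle[(\up\varphi)^*]\varphi^{(j)}.
\end{equation}
Let $\Omega\varphi:=[(!\varphi)^*]\varphi$, which says that $\varphi$ can be truthfully announced forever. Then $\varphi$ is \emph{eventually self-refuting}, that is, $E_{10}(\varphi)$ holds, iff $\neg\Omega\varphi$ is valid. Announcing $\Omega\varphi$ once has the effect of announcing $\varphi$ $\omega$ times and taking the intersection. By nesting, the language expresses iterations of every fixed length below $\omega^\omega$.

\begin{proposition}[after Miller and Moss~\cite{MillerMoss}]\label{prop:MM}
If $|G|\geq2$, validity of truthful formulas of $\Lang^*(G)$ is $\Pi^1_1$-hard.
\end{proposition}
\begin{proof}
By~\cite{MillerMoss}, satisfiability over arbitrary Kripke models is $\Sigma^1_1$-hard for basic modal logic with the operators $[!\varphi]$ and $[(!\varphi)^*]$. We apply the usual coding of one relation by two equivalence relations. Choose distinct $a,b\in G$ and a fresh letter $q$. Let $\psi\mapsto\psi^\circ$ replace $\Box\chi$ by $\Box_a(\neg q\to\Box_b(q\to\chi^\circ))$ and $!\chi$ by $!(q\to\chi^\circ)$. An S5 model determines a Kripke model on its $q$-states, with an arrow from $w$ to $v$ iff $wR_azR_bv$ for some $\neg q$-state $z$. No $\neg q$-state is ever deleted, so $\psi^\circ$ and $\psi$ agree at the $q$-states. Every Kripke model arises in this way: add a state for each arrow, in the $a$-class of its source and the $b$-class of its target. Thus $\psi$ is satisfiable iff $q\land\psi^\circ$ is.
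\end{proof}

We write MSO for monadic second-order logic. The \emph{tree iteration} $\mathfrak S^*$ of a relational structure $\mathfrak S$ consists of the finite sequences of elements of $\mathfrak S$. It has the son relation $\{(\bar s,\bar sa)\}$ and, for each relation $P$ of $\mathfrak S$, the lifted relation $\{(\bar sa_1,\dots,\bar sa_r):(a_1,\dots,a_r)\in P\}$. We use the following theorem of Shelah and Stupp~\cite{Shelah}; a proof of a stronger version is in~\cite{Walukiewicz}.

\begin{proposition}\label{prop:stupp}
For every MSO sentence $\Phi$ one can compute an MSO sentence $\widehat\Phi$ such that $\mathfrak S^*\models\Phi$ iff $\mathfrak S\models\widehat\Phi$, for every structure $\mathfrak S$ of the given finite signature.
\end{proposition}

\section{Schematic validity and context models}\label{sec:context}

\begin{definition}
A \emph{substitution} is a map $\sigma\colon\Prop\to\Lang^*(H)$. The \emph{instance} $\sigma(\theta)$ results from replacing every letter $p$ in $\theta$ by $\sigma(p)$. We let $\Core(G,H)$ be the set of $\theta\in\Lang^*(G)$ all of whose instances are valid. The members of $H\setminus G$ are \emph{bystanders}.
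\end{definition}

All refuting substitutions constructed below take values in $\Lang(H)$. Our results are therefore the same if only epistemic formulas may be substituted.

The next definition is a version of the semantics of~\cite{HHI12}.

\begin{definition}
A \emph{context model} is defined like a model for $G$, except that $V\colon\Prop\times2^W\to2^W$ and $M,X,w\models p$ iff $w\in V(p,X)$. A formula is \emph{context valid} if it holds at $M,W,w$ for every context model $M$ and state $w$. It is \emph{consistent} if its negation is not context valid, and \emph{proper} if every formula announced in it is consistent.
\end{definition}

A model $N$ for $H$ and a substitution $\sigma$ determine a context model $N^\sigma$, whose valuation sends $(p,X)$ to $\{w:N,X,w\models\sigma(p)\}$. By induction,
\begin{equation}\label{eq:subst}
N,X,w\models\sigma(\theta)\iff N^\sigma,X,w\models\theta.
\end{equation}
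In particular, every context valid formula belongs to $\Core(G,H)$.

For a set $A$ of formulas, we say that $\psi\in\Lang^*(G)$ is \emph{over} $A$ if every formula announced in $\psi$ belongs to $A$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $M,M'$ be context models, let $D\subseteq W$, and let $h\colon D\to W'$ satisfy
\begin{equation}\label{eq:morphism}
h[R_i(w)\cap D]=R'_i(h(w))\qquad(w\in D,\ i\in G).
\end{equation}
Let $\mathcal X\subseteq2^{W'}$ be closed under $X\mapsto X\cdot\varphi$ for all $\varphi\in A$. Suppose that
\[
M,h^{-1}[X],w\models\psi\iff M',X,h(w)\models\psi\qquad(X\in\mathcal X,\ w\in D)
\]
holds when $\psi$ is a proposition letter. Then it holds for all $\psi$ over $A$. Consequently $h^{-1}[X]\cdot\psi=h^{-1}[X\cdot\psi]$ for these $\psi$ and $X$.
\end{lemma}
\begin{proof}
We use simultaneous induction on formulas and programs. The assertion for $\pi$ is that the contexts $Y$ to which $\pi$ leads at $h(w)$ from $X$ lie in $\mathcal X$, and that the sets $h^{-1}[Y]$ are exactly the contexts to which $\pi$ leads at $w$ from $h^{-1}[X]$. For $\up\varphi$ and $?\varphi$ this follows from the hypothesis for $\varphi$. It is preserved by $;$, $\cup$, and $^*$, and it gives the case $[\pi]\psi$. For $\Box_i\psi$, note that $h$ maps $R_i(w)\cap h^{-1}[X]$ onto $R_i'(h(w))\cap X$.
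\end{proof}

We use two special cases freely. First, restricting a context model to a nonempty set $Y$ does not change truth at contexts $X\subseteq Y$ and states $w\in Y$. Second, in the \emph{disjoint union} of context models $M_n$, with $V(p,X):=\bigcup_nV_n(p,X\cap W_n)$, truth and updates are computed separately in each $M_n$.

\begin{definition}
A finite word $u=\psi_1\cdots\psi_n$ of formulas of $\Lang^*(G)$ acts on contexts from left to right, giving $X\cdot u$. Two words are \emph{equivalent} if they act in the same way in every context model. The equivalence classes form a monoid $\TT$ under concatenation. Its identity $1$ is the class of $\top$, and its zero $0$ is the class of $\bot$.
\end{definition}

By restriction, inequivalent words already differ on the whole domain of some context model. In particular, a formula is consistent iff its class is not $0$. Choose such a model for each pair of inequivalent words and let $U$ be their disjoint union. We also write $U$ for its domain and $V_U$ for its valuation. Then
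\begin{equation}\label{eq:generic}
U\cdot s=U\cdot t\iff s=t\qquad(s,t\in\TT).
\end{equation}

\begin{example}
The word $p\,q$ is equivalent to the single formula $\langle!p\rangle q$, and the word $p\,(\Omega p)$ is equivalent to $\Omega p$. The latter equivalence gives the schematic validity $[!p][!\Omega p]r\leftrightarrow[!\Omega p]r$. A decision procedure has to recognize all equivalences of this kind.
\end{example}

\section{Lemmas for the main results}\label{sec:lemmas}

A sequence $\varphi_1,\dots,\varphi_k$ is \emph{admissible} if each $\varphi_j$ is consistent and is over $A_{j-1}:=\{\varphi_1,\dots,\varphi_{j-1}\}$. The formulas announced in a proper formula, listed by increasing length, form an admissible sequence. In Sections~\ref{sec:normal}--\ref{sec:mso} we fix an admissible sequence. Let $x_j\in\TT$ be the class of $\varphi_j$, let $T_j$ be the submonoid generated by $x_1,\dots,x_j$, and put
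\[
B_j:=T_{j-1}x_j\setminus T_{j-1}.
\]
Thus $T_0=\{1\}$, and $B_j$ consists of the new updates obtained by announcing $\varphi_j$ once after earlier formulas.

\subsection{Normal forms}\label{sec:normal}

Call $s\in\TT$ \emph{cancellable} if $sr=sr'$ implies $r=r'$ for all $r,r'\in\TT$. Products of cancellable elements are cancellable. If $s$ is cancellable and $r\neq0$, then $sr\neq s0=0$; in particular $s\neq0$.

\begin{lemma}\label{lem:normal}
Let $1\leq j\leq k$.
\begin{enumerate}
\item Every element of $T_j$ is cancellable.
\item Every element of $T_j$ has exactly one expression $e_1\cdots e_nt$ with $n\geq0$, $e_1,\dots,e_n\in B_j$, and $t\in T_{j-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The elements that have an expression as in (2) include $1$ and are closed under right multiplication by $x_1,\dots,x_j$. Hence such expressions exist.

\medskip\noindent\textbf{Proof of (1).}
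By induction, all elements of $T_{j-1}$ are cancellable. Fix $e\in B_j$. Since $x_j\neq0$, we have $e\neq0$. Define a context model on $U\times U$ with componentwise relations and
\begin{align*}
V(p,(U\cdot e)\times Y)&:=U\times V_U(p,Y)&&\text{for all }Y\subseteq U,\\
V(p,Y\times U)&:=V_U(p,Y)\times U&&\text{for }Y\notin\{\varnothing,U\cdot e\}.
\end{align*}
No context receives two values, because $U\cdot e\neq\varnothing$. On other contexts let $V$ be empty.

The second projection, restricted to $(U\cdot e)\times U$, satisfies~\eqref{eq:morphism} by reflexivity. Lemma~\ref{lem:transfer}, with $\mathcal X=2^U$, gives
\begin{equation}\label{eq:second}
((U\cdot e)\times U)\cdot r=(U\cdot e)\times(U\cdot r)\qquad(r\in\TT).
\end{equation}
Now let $g\in\TT$ be such that $gT_{j-1}$ contains neither $e$ nor $0$. By~\eqref{eq:generic}, Lemma~\ref{lem:transfer} applies to the first projection with $A=A_{j-1}$ and $\mathcal X=\{U\cdot gt:t\in T_{j-1}\}$. As $\varphi_1,\dots,\varphi_j$ are over $A_{j-1}$, it gives
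\begin{equation}\label{eq:first}
((U\cdot g)\times U)\cdot s=(U\cdot gs)\times U\qquad(s\in T_{j-1}\cup B_j).
\end{equation}
Taking $g=1$ and $s=e$, and then using~\eqref{eq:second}, we obtain
\begin{equation}\label{eq:graft}
(U\times U)\cdot er=(U\cdot e)\times(U\cdot r)\qquad(r\in\TT).
\end{equation}
So $er=er'$ implies $U\cdot r=U\cdot r'$, and hence $r=r'$. Thus the elements of $B_j$, and therefore those of $T_j$, are cancellable.

\medskip\noindent\textbf{Proof of uniqueness in (2).}
\begin{claim*}
Let $e\in B_j$, $r\in T_j$, and $s_1,\dots,s_m\in T_{j-1}\cup B_j$. If $er=s_1\cdots s_m$ and $e\notin s_1\cdots s_lT_{j-1}$ for all $0\leq l<m$, then $r=1$.
\end{claim*}
Indeed, $0\notin T_j$ by (1), so we may apply~\eqref{eq:first} $m$ times in the model constructed for $e$. Together with~\eqref{eq:graft}, this gives $(U\cdot s_1\cdots s_m)\times U=(U\cdot e)\times(U\cdot r)$. Both sides are nonempty, so $U\cdot r=U$, which proves the claim. Its case $m=1$ reads
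\begin{equation}\label{eq:prime}
e\in B_j,\ r\in T_j,\ er\in T_{j-1}\cup B_j\quad\Longrightarrow\quad r=1.
\end{equation}

Suppose that $e_1\cdots e_nt=f_1\cdots f_mt'$ are two expressions as in (2). If $n\geq1$ and $m=0$, then~\eqref{eq:prime} gives $e_1=t'\in T_{j-1}$, which is impossible. By symmetry we may assume $n,m\geq1$. There is an $l\leq m$ with $e_1\in f_1\cdots f_lT_{j-1}$: otherwise the claim gives $e_2\cdots e_nt=1$, and then $l=m$ has this property after all. Since $e_1\notin T_{j-1}$, we have $l\geq1$. Thus $e_1=f_1r$ for some $r\in T_j$, and~\eqref{eq:prime} gives $e_1=f_1$. We cancel this factor and conclude by induction on $n$.
\end{proof}

\begin{lemma}\label{lem:forever}
For every $s\in T_k$ there is a context model in which $\bigcap_{n<\omega}W\cdot s^n\neq\varnothing$.
\end{lemma}
\begin{proof}
This is clear for $s=1$. Otherwise, by Lemma~\ref{lem:normal}, $s$ is a nonempty product of elements of $B_1\cup\dots\cup B_k$. Repeating this product gives a sequence $e_0,e_1,\dots$ with $e_n\in B_{j(n)}$. Give $W:=U^\omega$ the componentwise relations. Let
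\[
D_n:=(U\cdot e_0)\times\dots\times(U\cdot e_{n-1})\times U\times U\times\cdots,
\]
and let $h_n\colon D_n\to U$ be the projection to coordinate $n$. The sets $h_n^{-1}[U\cdot t]$, for $n<\omega$ and $t\in T_{j(n)-1}$, are nonempty products. They are pairwise distinct by~\eqref{eq:generic}, since $e_n\notin T_{j(n)-1}$. We may therefore put $V(p,h_n^{-1}[U\cdot t]):=h_n^{-1}[V_U(p,U\cdot t)]$. Lemma~\ref{lem:transfer} gives $D_n\cdot e_n=h_n^{-1}[U\cdot e_n]=D_{n+1}$. Hence the intersection in question is $\prod_n(U\cdot e_n)$, which is nonempty.
\end{proof}

\subsection{Repairing models}\label{sec:repair}

We now treat the elements of $T_k$ as points of time, and allow the set of surviving states at each time to be arbitrary.

\begin{definition}
A \emph{$T_k$-model} is a tuple $S=(W,\{R_i\}_{i\in G},\{W_t\}_{t\in T_k},\{V_t\}_{t\in T_k})$, where the $R_i$ are equivalence relations on $W$, $W_t\subseteq W$, and $V_t\colon\Prop\to2^W$. For $\psi$ over $A_k$, define $S,t,w\models\psi$ as in Definition~\ref{def:truth}, with letters interpreted by $V_t$, with $\Box_i$ ranging over $R_i(w)\cap W_t$, and with $\up\varphi_j$ leading from $t$ to $tx_j$. We say that $S$ \emph{obeys $j$ at $w$} if
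\begin{equation}\label{eq:law}
w\in W_{tx_j}\iff w\in W_t\text{ and }S,t,w\models\varphi_j
\end{equation}
for all $t\in T_k$. It is \emph{lawful} if it obeys $1,\dots,k$ at every state.
\end{definition}

These notions also apply to initial segments of the admissible sequence.

\begin{lemma}\label{lem:lawful}\leavevmode
\begin{enumerate}
\item A formula $\psi$ over $A_k$ is consistent iff $S,1,w\models\psi$ for some lawful $T_k$-model $S$ and some $w\in W_1$.
\item For a $T_{j-1}$-model $S$, put $P_s:=\{w\in W_s:S,s,w\models\varphi_j\}$. Let $s,t\in T_{j-1}$. Then $sx_j=t$ iff $P_s=W_t$ in every lawful $T_{j-1}$-model, and $sx_j=tx_j$ iff $P_s=P_t$ in every lawful $T_{j-1}$-model.
\end{enumerate}
\end{lemma}
\begin{proof}
A context model $M$ induces a $T_k$-model by $W_t:=W\cdot t$ and $V_t(p):=V(p,W\cdot t)$. Truth at $t$ agrees with truth at $W\cdot t$, so this model is lawful.

Conversely, let $S$ be lawful. Its disjoint union with the $T_k$-model induced by $U$ is lawful, and the sets $Z_t:=W_t\cup(U\cdot t)$ are pairwise distinct. Define a context model $M$ on this union by $V(p,Z_t):=V_t(p)\cup V_U(p,U\cdot t)$. By induction on formulas and programs, truth at $t$ agrees with truth at $Z_t$. In the step for $\up\varphi_j$, the induction hypothesis and~\eqref{eq:law} give $Z_t\cdot\varphi_j=Z_{tx_j}$. In particular $Z_t=Z_1\cdot t$.

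Part (1) follows from these two constructions, after restricting $M$ to $Z_1$ in the second. For (2), use them with $j-1$ in place of $k$. In the second construction $P_s=W\cap(Z_1\cdot sx_j)$ and $W_t=W\cap(Z_1\cdot t)$, which proves the implications from left to right. The converses follow from~\eqref{eq:generic}, using the model induced by $U$.
\end{proof}

We regard a $T_k$-model as a Kripke model whose atomic propositions are the sets $W_t$ and $V_t(p)$. Distance and $n$-bisimilarity refer to this Kripke model. Since programs do not change the current state, $n$-bisimilar states satisfy the same formulas of depth at most $n$ at every $t$.

We use the following frames twice. Consider a prefix-closed set of sequences $(a_0,i_1,a_1,\dots,i_\ell,a_\ell)$ with a fixed first entry and with agents $i_q\neq i_{q+1}$. We call $\ell$ the \emph{length}. In the \emph{tree frame} on this set, each sequence that has length $0$ or has last agent different from $i$ is the \emph{head} of an $R_i$-class. The other members of that class are its extensions by a pair $i,a$. If a class contains a sequence of length $\ell$, its head has length at most $\ell$ and all its members have length at most $\ell+1$.

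\begin{lemma}[Repair]\label{lem:repair}
Suppose that a $T_k$-model $S$ obeys $1,\dots,j-1$ everywhere and obeys $j$ within distance $n+1$ of $w_0$. Then $w_0$ is $n$-bisimilar to a state of a $T_k$-model that obeys $1,\dots,j$ everywhere.
\end{lemma}
\begin{proof}
\textbf{Enlarging the model.}
Call the states of $S$ \emph{original}; distances between them are measured in $S$ as given. Add a disjoint copy of the $T_k$-model induced by $U$, and an isolated state lying in no $W_t$. Since $0\notin T_k$, for each $i$ and $t$ some $R_i$-class now meets $W_t$ and some does not. Next, for every choice $(C_i)_{i\in G}$ of one $R_i$-class for each agent, add a \emph{ghost}: a new state that joins all the classes $C_i$ and lies in no $W_t$. No modality ranges over a ghost, so truth at the other states is unchanged. At a state lying in no $W_t$, both sides of~\eqref{eq:law} are false. Thus the enlarged model, which we still call $S$, obeys $1,\dots,j-1$ everywhere.

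\medskip\noindent\textbf{Blocks.}
Let $\Gamma:=B_k^*B_{k-1}^*\cdots B_j^*\subseteq T_k$, where $B^*$ is the set of finite products of elements of $B$. By Lemma~\ref{lem:normal}(2), every element of $T_k$ is uniquely of the form $gt$ with $g\in\Gamma$ and $t\in T_{j-1}$. By the same lemma, $\Gamma$ is a forest in which the children of $g$ are the distinct elements $ge$ for $e\in B_j$, and every node has finitely many ancestors.

For each $g\in\Gamma$, the sets $W_{gt}$ and valuations $V_{gt}$, for $t\in T_{j-1}$, form a lawful $T_{j-1}$-model. In particular $W_{gt}\subseteq W_g$. By Lemma~\ref{lem:lawful}(2), condition~\eqref{eq:law} holds at $gt$ for all states whenever $tx_j\in T_{j-1}$. If instead $tx_j=e\in B_j$, the set
\[
P_{g,e}:=\{w\in W_{gt}:S,gt,w\models\varphi_j\}\subseteq W_g
\]
depends only on $g$ and $e$. What may fail is the equality $P_{g,e}=W_{ge}$. We will enforce it by letting a new state imitate different old states in different blocks $gT_{j-1}$.

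\medskip\noindent\textbf{Threads.}
A \emph{thread} is a function $f\colon\Gamma\to W$ such that, for all $g\in\Gamma$, $e\in B_j$, and $i\in G$,
\begin{align}
f(g)\in P_{g,e}&\iff f(ge)\in W_{ge},\tag{T1}\\
R_i(f(g))\cap P_{g,e}\neq\varnothing&\iff R_i(f(ge))\cap W_{ge}\neq\varnothing.\tag{T2}
\end{align}
Write $f\approx_if'$ if $f(g)R_if'(g)$ for all $g$. If $w$ is original and within distance $n$ of $w_0$, then $P_{g,e}$ and $W_{ge}$ agree on each $R_i(w)$. Hence the constant function with value $w$ is a thread.

\begin{claim*}
If $f$ is a thread, $g_0\in\Gamma$, and $v\in R_i(f(g_0))\cap W_{g_0}$, then there is a thread $f'\approx_if$ with $f'(g_0)=v$.
\end{claim*}
Put $f'(g_0):=v$, and first define $f'$ on the ancestors of $g_0$. Once $f'(ge)\in R_i(f(ge))\cap W_{ge}$ has been chosen, (T2) for $f$ lets us choose $f'(g)\in R_i(f(g))\cap P_{g,e}$. This state lies in $W_g$, so we can continue up to the root. On the edges just traversed, both sides of (T1) hold for $f'$. By reflexivity, so do both sides of (T2), for every agent. At each other root $g$ of the forest put $f'(g):=f(g)$.

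Now work downwards. Suppose that $f'(g)\in R_i(f(g))$ is defined and $f'(ge)$ is not. If $f'(g)\in P_{g,e}$, use (T2) for $f$ to choose $f'(ge)\in R_i(f(ge))\cap W_{ge}$. Again both sides of (T1) and (T2) hold. If $f'(g)\notin P_{g,e}$, put $C_i:=R_i(f(ge))$. For each agent $l\neq i$, choose an $R_l$-class $C_l$ that meets $W_{ge}$ iff $R_l(f'(g))$ meets $P_{g,e}$. Let $f'(ge)$ be the ghost belonging to these classes. Both sides of (T1) are then false. Condition (T2) holds for $l\neq i$ by our choice, and for $i$ because it holds for $f$. This proves the claim.

\medskip\noindent\textbf{The repaired model.}
Let $S'$ be based on the tree frame of all sequences $\bar f=(f_0,i_1,f_1,\dots,i_\ell,f_\ell)$ of threads such that $f_0$ is constantly $w_0$, $f_{q-1}\approx_{i_q}f_q$ for all $q\geq1$, and $f_q$ is constant with an original value whenever $q\leq n$. Put $h_g(\bar f):=f_\ell(g)$ and
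\[
W'_{gt}:=h_g^{-1}[W_{gt}],\qquad V'_{gt}(p):=h_g^{-1}[V_{gt}(p)]\qquad(g\in\Gamma,\ t\in T_{j-1}).
\]
The sequences of length at most $n$ form the usual unravelling of the original model to depth $n$. So the root of $S'$ is $n$-bisimilar to $w_0$ in that model.

The map $h_g$ sends each $R'_i$-class into a single $R_i$-class $C$, and the image contains $C\cap W_g$. If the head of the class has length less than $n$, this is witnessed by constant threads. Otherwise it follows from the claim. Since $W_{gt}\subseteq W_g$, induction on $\psi$ gives
\[
S',gt,\bar f\models\psi\iff S,gt,h_g(\bar f)\models\psi
\qquad(\psi\text{ over }A_{j-1},\ t\in T_{j-1}).
\]
Therefore $S'$ obeys $1,\dots,j-1$ everywhere, and satisfies~\eqref{eq:law} at $gt$ whenever $tx_j\in T_{j-1}$. If $tx_j=e\in B_j$, then (T1) gives
\[
\bar f\in W'_{ge}\iff f_\ell(ge)\in W_{ge}\iff f_\ell(g)\in P_{g,e}
\iff\bar f\in W'_{gt}\text{ and }S',gt,\bar f\models\varphi_j.
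\]
Hence $S'$ also obeys $j$ everywhere.
\end{proof}

\begin{lemma}\label{lem:bounded}
Suppose that $\varphi_1,\dots,\varphi_k$ have depth at most $m$. If a $T_k$-model obeys $1,\dots,k$ within distance $m+k(m+1)$ of $w_0$, then $w_0$ is $m$-bisimilar to a state of a lawful $T_k$-model.
\end{lemma}
\begin{proof}
Put $d_j:=m+(k-j)(m+1)$. We construct pointed models $S_j,w_j$ that obey $1,\dots,j$ everywhere and obey $1,\dots,k$ within distance $d_j$ of $w_j$. The given model serves for $j=0$. Obtain $S_j,w_j$ from $S_{j-1},w_{j-1}$ by Lemma~\ref{lem:repair} with $n=d_{j-1}-1=d_j+m$. Each state within distance $d_j$ of $w_j$ is $m$-bisimilar to a state within distance $d_j$ of $w_{j-1}$, and~\eqref{eq:law} is invariant under $m$-bisimilarity. So $S_j,w_j$ is as required. Finally, $S_k$ is lawful and $w_k$ is $m$-bisimilar to $w_0$.
\end{proof}

\subsection{Deciding context validity}\label{sec:mso}

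Let $\mathfrak T_k$ be the structure with domain $T_k$, the predicate $\{1\}$, and the graphs of the maps $t\mapsto tx_j$ for $j\leq k$. Let $\Sigma\supseteq A_k$ be a finite set of formulas over $A_k$ that is closed under subformulas. The \emph{trace} of a state $w$ of a $T_k$-model $S$ is the tuple $\bar X=(X_\bullet,(X_\psi)_{\psi\in\Sigma})$, where
\[
X_\bullet:=\{t:w\in W_t\},\qquad X_\psi:=\{t:S,t,w\models\psi\}.
\]

\begin{lemma}\label{lem:traces}
From the admissible sequence and $\Sigma$ one can compute an MSO formula $\Lambda(\bar X)$ that defines in $\mathfrak T_k$ the set of traces of states of lawful $T_k$-models.
\end{lemma}
\begin{proof}
For each program $\pi$ occurring in $\Sigma$, define an MSO formula $\rho_\pi(t,s)$ with parameters $\bar X$. For $\up\varphi_j$ it is $s=tx_j$, and for $?\psi$ it is $s=t\land t\in X_\psi$. Composition, union, and reflexive transitive closure are MSO-definable. Let $\Lambda_0(\bar X)$ state the Boolean truth conditions together with the following, for all $t$ and all relevant formulas of $\Sigma$:
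\begin{enumerate}[label=(\alph*)]
\item $t\in X_{[\pi]\psi}$ iff every $s$ with $\rho_\pi(t,s)$ lies in $X_\psi$;
\item $X_\bullet\cap X_{\Box_i\psi}\subseteq X_\psi$;
\item $tx_j\in X_\bullet$ iff $t\in X_\bullet\cap X_{\varphi_j}$.
\end{enumerate}
Write $\bar X\sim_i\bar Y$ if $X_{\Box_i\psi}=Y_{\Box_i\psi}$ for all $\Box_i\psi\in\Sigma$, and put
\[
\Lambda_{n+1}(\bar X):=\Lambda_0(\bar X)\land\bigwedge_{\Box_i\psi\in\Sigma}\forall t\notin X_{\Box_i\psi}\ \exists\bar Y\,
\bigl(\Lambda_n(\bar Y)\land\bar X\sim_i\bar Y\land t\in Y_\bullet\setminus Y_\psi\bigr).
\]
Let $m$ bound the depths in $\Sigma$, and put $d:=m+k(m+1)$ and $\Lambda:=\Lambda_{d+m}$. By induction on $n$, traces in lawful models satisfy every $\Lambda_n$.

Conversely, suppose that $\Lambda(\bar X^0)$ holds. Take the tree frame of all sequences $(\bar X^0,i_1,\bar X^1,\dots,i_\ell,\bar X^\ell)$ with $\ell\leq d+m$ such that $\Lambda_{d+m-q}(\bar X^q)$ and $\bar X^{q-1}\sim_{i_q}\bar X^q$ for all $q\geq1$. Put such a sequence into $W_t$ iff $t\in X^\ell_\bullet$, and into $V_t(p)$ iff $p\in\Sigma$ and $t\in X^\ell_p$.

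We claim that if $\psi\in\Sigma$ has depth at most $d+m-\ell$, then $\psi$ holds at $t$ and this sequence iff $t\in X^\ell_\psi$. The Boolean cases are immediate, and the case of a program follows from (a). For $\Box_i\psi$ we have $\ell<d+m$. The induction hypothesis for $\psi$ applies throughout the $R_i$-class, and the last tuples of its members agree on $\Box_i\psi$. If $t\in X^\ell_{\Box_i\psi}$, then by (b) all members in $W_t$ satisfy $\psi$ at $t$. Otherwise the head of the class, whose length is less than $d+m$, has an extension in the class that lies in $W_t$ and falsifies $\psi$ at $t$. This proves the claim.

Thus the trace of each sequence of length at most $d$ is its last tuple. By (c), the model obeys $1,\dots,k$ within distance $d$ of the root. Lemma~\ref{lem:bounded} now gives a lawful model containing a state with trace $\bar X^0$.
\end{proof}

The next proof uses the description of traces at one level to compute the equivalences between announcements at the next.

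\begin{lemma}\label{lem:mso}
The MSO theory of $\mathfrak T_k$ is decidable, uniformly in the admissible sequence.
\end{lemma}
\begin{proof}
The structure $\mathfrak T_0$ has one element. We give an effective reduction of the theory of $\mathfrak T_j$ to that of $\mathfrak T_{j-1}$.

Apply Lemma~\ref{lem:traces} to $\varphi_1,\dots,\varphi_{j-1}$ and a set $\Sigma$ containing $\varphi_j$. By Lemma~\ref{lem:lawful}(2), for $s,t\in T_{j-1}$ we have, in $\mathfrak T_{j-1}$,
\begin{align*}
sx_j=t&\iff\forall\bar X\,\bigl(\Lambda(\bar X)\to(s\in X_\bullet\cap X_{\varphi_j}\leftrightarrow t\in X_\bullet)\bigr),\\
sx_j=tx_j&\iff\forall\bar X\,\bigl(\Lambda(\bar X)\to(s\in X_\bullet\cap X_{\varphi_j}\leftrightarrow t\in X_\bullet\cap X_{\varphi_j})\bigr).
\end{align*}
Let $\mathfrak S$ have domain $T_{j-1}\cup B_j$, the relations of $\mathfrak T_{j-1}$, the predicate $B_j$, and the relation $J:=\{(t,tx_j):t\in T_{j-1}\}$. Code a subset $Y$ of this domain by the two sets
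\[
Y\cap T_{j-1}\qquad\text{and}\qquad\{t\in T_{j-1}:tx_j\in Y\cap B_j\}.
\]
The two relations just defined allow us to express which pairs are codes, as well as inclusion, being a singleton, and the relations of $\mathfrak S$. So the MSO theory of $\mathfrak S$ reduces to that of $\mathfrak T_{j-1}$. By Proposition~\ref{prop:stupp}, so does the theory of $\mathfrak S^*$.

Lemma~\ref{lem:normal}(2) identifies $T_j$ with the set of sequences $(e_1,\dots,e_n,t)$ with $e_l\in B_j$ and $t\in T_{j-1}$. This set is MSO-definable in $\mathfrak S^*$. The identity is the one-element sequence $(1)$, and multiplication by $x_l$ for $l<j$ is a lifted relation. To multiply by $x_j$, follow the lifted relation $J$; if the resulting sequence ends in $B_j$, continue to its son ending in $1$. Hence $\mathfrak T_j$ is MSO-definable in $\mathfrak S^*$.
\end{proof}

\begin{lemma}\label{lem:decide}\leavevmode
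\begin{enumerate}
\item It is decidable whether a formula $\theta\in\Lang^*(G)$ is proper and, if so, whether it is context valid.
\item From a truthful $\theta$ one can compute a proper truthful formula that agrees with $\theta$ in every context model at all $X,w$ with $w\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Given an admissible sequence of length $j$, a formula $\psi$ over $A_j$ is consistent iff
\[
\mathfrak T_j\models\exists\bar X\,\bigl(\Lambda(\bar X)\land1\in X_\bullet\cap X_\psi\bigr),
\]
where $\Sigma$ contains $\psi$. This follows from Lemmas~\ref{lem:lawful}(1) and~\ref{lem:traces}, and it is decidable by Lemma~\ref{lem:mso}. List the formulas announced in $\theta$ by increasing length and test them in turn, each over the preceding ones. If one is inconsistent, $\theta$ is not proper. Otherwise test $\neg\theta$.

(2) If this procedure finds an inconsistent announced formula $\varphi$, replace every $!\varphi$ by $?\bot$ and start again. By restriction, $\varphi$ is false whenever the state belongs to the context, so the replacement preserves truth at all such pairs. The number of occurrences of $\up$ decreases, so the process terminates.
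\end{proof}

\subsection{A universal substitution}

Suppose that $H\neq G$. Fix a bystander $c$ and an agent $d\in H\setminus\{c\}$, taking $d$ to be a bystander if there are at least two. Write $\bar c:=d$ and $\bar d:=c$. Choose pairwise distinct letters $o_c,\mathsf{probe},\mathsf{in},\mathsf{eq}$, and $\hat p$ for $p\in\Prop$, and put $o_d:=\neg o_c$. Define the substitution $\gamma$ by
\begin{gather*}
\delta_d:=\Box_d(\mathsf{in}\leftrightarrow\Diamond_c\mathsf{probe}),\qquad
\delta_c:=\Diamond_c(\mathsf{eq}\land\delta_d),\\
\gamma(p):=\bigvee_{i\in\{c,d\}}\bigl(o_i\land\Diamond_i(o_{\bar i}\land\hat p\land\delta_{\bar i})\bigr).
\end{gather*}
In the model below, states carry guesses at the current context. The formulas $\delta_c$ and $\delta_d$ check these guesses, and $\gamma(p)$ reads off the value of $p$ at the correct one.

\begin{lemma}\label{lem:universal}
For every context model $M$ there are a model $N$ for $H$ and a surjection $h$ from the domain of $N$ onto $W$ that satisfies~\eqref{eq:morphism} and has the following property. For every nonempty $X\subseteq W$ and every state $\nu$ of $N$, if $h(\nu)\in X$ or $d\notin G$, then
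\begin{equation}\label{eq:lookup}
N,h^{-1}[X],\nu\models\gamma(p)\iff h(\nu)\in V(p,X).
\end{equation}
\end{lemma}
\begin{proof}
Put $R_i:=W\times W$ for every bystander $i$. A state of $N$ is a triple $\nu=(\iota_c,\iota_d,o)$, where $\iota_i=(w_i,v_i,Y_i)\in W\times W\times2^W$, $o\in\{c,d\}$, and $w_oR_dw_d$. Put $h(\nu):=w_o$; this map is surjective. For $i\in\{c,d\}$, two states are $i$-related iff they have the same $\iota_i$. For any other agent $i$, they are $i$-related iff their images under $h$ are $R_i$-related.

Condition~\eqref{eq:morphism} is clear for $i\in G\setminus\{d\}$. The $d$-class of $\nu$ is mapped into $R_d(w_d)=R_d(h(\nu))$, and each $u\in R_d(w_d)$ is the image of its member $((u,u,\varnothing),\iota_d,c)$. So the condition also holds for $d$.

Let $o_c$ be true at $\nu$ iff $o=c$, and interpret the other letters by
\[
\mathsf{probe}:\ h(\nu)=v_c,\qquad
\mathsf{in}:\ v_c\in Y_d,\qquad
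\mathsf{eq}:\ Y_c=Y_d,\qquad
\hat p:\ w_{\bar o}\in V(p,Y_o).
\]
We evaluate at the context $h^{-1}[X]$, whose members we call \emph{live}.

The $c$-class of $\nu$ contains the $\mathsf{probe}$-state $(\iota_c,(v_c,v_c,\varnothing),d)$, and all its $\mathsf{probe}$-states have image $v_c$. Hence $\Diamond_c\mathsf{probe}$ holds at $\nu$ iff $v_c\in X$. If $\nu$ is live, changing $v_c$ arbitrarily gives a live member of its $d$-class. So $\delta_d$ holds at a live state iff $Y_d=X$. Similarly, changing $Y_d$ to $Y_c$ in a live state gives a live $\mathsf{eq}$-state in its $c$-class. So $\delta_c$ holds at a live state iff $Y_c=X$.

Now let $\nu$ have $o=i$, so that $h(\nu)=w_i$. If $\gamma(p)$ holds at $\nu$, its witness $\nu'$ has $w'_i=w_i$, $o'=\bar i$, and $Y'_{\bar i}=X$, and satisfies $\hat p$. Hence $w_i\in V(p,X)$. Conversely, suppose that $w_i\in V(p,X)$. There is a $u\in R_i(w_i)\cap X$, because either $\nu$ is live or $R_i=W\times W$. The state with $\iota'_i=\iota_i$, $\iota'_{\bar i}=(u,u,X)$, and $o'=\bar i$ then witnesses $\gamma(p)$.
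\end{proof}

\subsection{Groups without a bystander}\label{sec:closed}

We use the standard presentation of a Turing machine as a cellular automaton. From a machine one computes a finite alphabet $Q$, distinct symbols $\#,\mathsf s,\mathsf b,\mathsf h\in Q$, and a rule $\lambda\colon Q^3\to Q$ with $\lambda(\mathsf b,\mathsf b,\mathsf b)=\mathsf b$ and $\lambda(q,\mathsf h,q')=\mathsf h$. On \emph{rows} $\alpha\in Q^\omega$ the rule acts by
\[
F(\alpha)(0):=\alpha(0),\qquad F(\alpha)(l+1):=\lambda(\alpha(l),\alpha(l+1),\alpha(l+2)).
\]
Let $\alpha_0:=\#\,\mathsf s\,\mathsf b\,\mathsf b\cdots$ and $\alpha_n:=F^n(\alpha_0)$. The machine halts on the empty input iff $\mathsf h$ occurs in some $\alpha_n$, and then $\alpha_{n+1}=\alpha_n$. In that case there is a $K\geq1$ such that
\begin{equation}\label{eq:finite}
\alpha_n(l)=\alpha_{\min(n,K)}(\min(l,K))\qquad\text{for all }n,l.
\end{equation}

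Fix letters $\mathsf x,\mathsf y,\mathsf z$, and abbreviate $\nx\psi:=\langle!\mathsf x\rangle\psi$ and $\al\psi:=[(!\mathsf x)^*]\psi$. For families of formulas $\bar p=(p_q)_{q\in Q}$ and $\bar r=(r_q)_{q\in Q}$, put
\begin{align*}
\mathrm{Row}(\bar p)&:=\al(\mathsf x\land\text{exactly one $p_q$ holds}),\\
\mathrm{Init}(\bar p)&:=p_\#\land\nx p_{\mathsf s}\land\nx\nx\al p_{\mathsf b},
\qquad\mathrm{Halt}(\bar p):=\neg\al\neg p_{\mathsf h},\\
\mathrm{Step}(\bar p,\bar r)&:=\bigwedge_q(p_q\to r_q)\land
\al\bigwedge_{q,q',q''}\bigl(p_q\land\nx p_{q'}\land\nx\nx p_{q''}\to\nx r_{\lambda(q,q',q'')}\bigr).
\end{align*}
Where $\mathrm{Row}(\bar p)$ holds, $\bar p$ \emph{spells} the row whose $l$-th symbol is the unique $q$ with $\nx^lp_q$. From now on, $\bar p$ and $\bar r$ consist of distinct fresh letters.

Without a bystander, an instance cannot see outside the connected component of the current state. More precisely, let $N$ be a model for $G$ and let $w\in Y$. The restriction of $N$ to $Y$ is the disjoint union of its connected components. Hence truth at $N,Y,w$ depends on $Y$ only through the set of states reachable from $w$ by a path inside $Y$. We refer to this fact as \emph{locality}.

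\begin{lemma}\label{lem:closed}
Let $H=G$. From a Turing machine one can compute a truthful formula of $\Lang^*(G)$ that has a satisfiable instance iff the machine halts.
\end{lemma}
\begin{proof}
\textbf{The case $G=\{a\}$.}
We use $\Box_a\kappa\land\eta$, where
\begin{align*}
\kappa&:=[(!\mathsf x\cup{!\mathsf y})^*]\bigl(\langle!\mathsf x\rangle\mathsf y\leftrightarrow\langle!\mathsf y\rangle\mathsf x\bigr),\\
\eta&:=\mathrm{Init}(\bar p)\land[(!\mathsf y)^*]\bigl(\mathsf y\land\mathrm{Row}(\bar p)\land\mathrm{Step}(\bar p,(\langle!\mathsf y\rangle p_q)_q)\bigr)\land\langle(!\mathsf y)^*\rangle\mathrm{Halt}(\bar p).
\end{align*}
Suppose that its instance under $\sigma$ holds at $N,W,w$. By locality we may assume $W=R_a(w)$. Then $\kappa$ holds at every state of $N^\sigma$, so $W\cdot u\mathsf{xy}=W\cdot u\mathsf{yx}$ for every word $u$ in $\mathsf x$ and $\mathsf y$. In particular $W\cdot\mathsf y^n\mathsf x^l\mathsf y=W\cdot\mathsf y^{n+1}\mathsf x^l$. Let $\beta_n$ be the row spelled by $\bar p$ at $W\cdot\mathsf y^n,w$. Then $\eta$ gives $\beta_0=\alpha_0$ and $\beta_{n+1}=F(\beta_n)$, and says that some $\beta_n$ contains $\mathsf h$. So the machine halts.

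Conversely, let $K$ satisfy~\eqref{eq:finite}. Take $W=\{0,\dots,K\}^2$ with the universal relation. For $n,l\leq K$ put $X_{n,l}:=\{n,\dots,K\}\times\{l,\dots,K\}$ and
\[
V(\mathsf x,X_{n,l}):=X_{n,\min(l+1,K)},\qquad V(\mathsf y,X_{n,l}):=X_{\min(n+1,K),l}.
\]
Let $V(p_q,X_{n,l})$ be $W$ if $q=\alpha_n(l)$, and let all other values be empty. In this context model, $\kappa$ holds everywhere and $\eta$ holds at $(K,K)$. Now take an ordinary model on $W$ in which each state $v$ is named by a letter $\mathsf n_v$. At states belonging to the context, $V$ is reproduced by the substitution
\[
p\mapsto\bigvee_{X\subseteq W}\ \bigvee_{w\in V(p,X)}\Bigl(\mathsf n_w\land\bigwedge_{v\in X}\Diamond_a\mathsf n_v\land\bigwedge_{v\notin X}\neg\Diamond_a\mathsf n_v\Bigr).
\]
This gives a satisfiable instance.

\medskip\noindent\textbf{The case $|G|\geq2$.}
Choose distinct $a,b\in G$ and put
\begin{align*}
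\chi:={}&\mathrm{Row}(\bar p)\land\mathrm{Row}(\bar r)\land\bigl(\mathrm{Step}(\bar p,\bar r)\lor\mathrm{Step}(\bar r,\bar p)\bigr)\\
&\land\al\bigwedge_q\Bigl((r_q\to\Box_br_q)\land\bigwedge_{i\in G\setminus\{b\}}(p_q\to\Box_ip_q)\Bigr).
\end{align*}
We use the formula
\[
\mathrm{Init}(\bar p)\land\langle!\chi\rangle\mathsf z\land\langle!(\chi\land\neg\mathrm{Halt}(\bar p))\rangle\neg\mathsf z.
\]

Call a row $\alpha$ \emph{halting} if $\mathsf h$ occurs in some $F^n(\alpha)$. Then $\alpha$ is halting iff $F(\alpha)$ is. In any context model, the two rows spelled at a $\chi$-state are therefore both halting or both not halting. Every $\chi$-state belongs to all the sets $W\cdot\mathsf x^l$, so by the last conjunct of $\chi$, two adjacent $\chi$-states share a row. Consequently,
\begin{equation}\label{eq:path}
\text{if a path of $\chi$-states joins $\mathrm{Init}(\bar p)$ to $\mathrm{Halt}(\bar p)$, the machine halts.}
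\end{equation}
Suppose that the instance of our formula under $\sigma$ holds at $N,W,w$. In $N^\sigma$, put $Y:=W\cdot\chi$ and $Y':=W\cdot(\chi\land\neg\mathrm{Halt}(\bar p))$. Then $w\in Y'\subseteq Y$, and $\sigma(\mathsf z)$ has different values at $Y,w$ and $Y',w$. By locality, the component of $w$ in $Y$ is not contained in $Y'$. By~\eqref{eq:path}, the machine halts.

Conversely, suppose that the machine halts and let $K$ satisfy~\eqref{eq:finite}. Let $n^{\mathrm{ev}}$ and $n^{\mathrm{od}}$ be the even and the odd member of $\{n,n+1\}$. Take the states $(n,l)$ with $0\leq n\leq2K$ and $0\leq l\leq K$. Two states are $b$-related iff they have the same $n^{\mathrm{od}}$, and are $i$-related for $i\neq b$ iff they have the same $n^{\mathrm{ev}}$. Let the letters $\mathsf{pos}_n$ and $\mathsf{clk}_l$ name the two coordinates, and put
\[
\mathrm{now}_l:=\Diamond_a\mathsf{clk}_l\land\bigwedge_{l'<l}\neg\Diamond_a\mathsf{clk}_{l'}.
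\]
Substitute
\[
\mathsf x\mapsto\neg\bigvee_{l<K}(\mathsf{clk}_l\land\mathrm{now}_l),\qquad
p_q\mapsto\bigvee\{\mathsf{pos}_n\land\mathrm{now}_l:\alpha_{n^{\mathrm{ev}}}(l)=q\},
\]
and treat $r_q$ in the same way with $n^{\mathrm{od}}$. For $\mathsf z$ substitute an epistemic formula saying that a $\mathsf{pos}_{2K}$-state is reachable in at most $2K$ steps.

After $l$ announcements of $\mathsf x$, the states with second coordinate at least $\min(l,K)$ remain. So $\chi$ holds exactly at the states $(n,K)$, where $\bar p$ spells $\alpha_{n^{\mathrm{ev}}}$ and $\bar r$ spells $\alpha_{n^{\mathrm{od}}}$. These states form a path from $(0,K)$ to $(2K,K)$. The formula $\mathrm{Halt}(\bar p)$ fails at its first state and holds at its last. Hence the instance is true at $(0,K)$.
\end{proof}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:dichotomy}
Let $G$ be a nonempty finite set of agents and let $H\supseteq G$. Over S5, the following hold.
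\begin{enumerate}
\item If $H\neq G$, then for every truthful $\theta\in\Lang^*(G)$,
\[
\theta\in\Core(G,H)\iff\gamma(\theta)\text{ is valid}\iff\theta\text{ is context valid},
\]
and these conditions are decidable.
\item If $H=G$, the set of truthful members of $\Core(G,H)$ is $\Pi^0_1$-hard. In particular, it is not recursively enumerable.
\item If $|H\setminus G|\geq2$, the conclusions of (1) also hold for all $\theta\in\Lang^*(G)$ in which every announced formula has a satisfiable instance. This condition on $\theta$ is itself decidable.
\end{enumerate}
\end{theorem}
\begin{proof}
By~\eqref{eq:subst}, context validity of $\theta$ implies $\theta\in\Core(G,H)$. When $H\neq G$, this in turn implies that $\gamma(\theta)$ is valid.

(1) Suppose that $M,W,w\not\models\theta$ for a context model $M$, and take $N$ and $h$ from Lemma~\ref{lem:universal}. Equivalence~\eqref{eq:lookup} holds whenever $\nu\in h^{-1}[X]$. Change the valuation of $N^\gamma$ at states outside the context so that the hypothesis of Lemma~\ref{lem:transfer} holds for all $X\subseteq W$. This is possible because $X\mapsto h^{-1}[X]$ is injective. Since $\theta$ is truthful, the change does not affect its truth at the full context. By Lemma~\ref{lem:transfer} and~\eqref{eq:subst}, $\gamma(\theta)$ fails at every $\nu$ with $h(\nu)=w$. This proves the equivalences. Decidability follows from the two parts of Lemma~\ref{lem:decide}.

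(2) The negation of the formula in Lemma~\ref{lem:closed} belongs to $\Core(G,G)$ iff the machine does not halt.

(3) First let $\theta$ be proper, with announced formulas $\varphi_1,\dots,\varphi_k$, and suppose that it fails in a context model $M$. Replace $M$ by its disjoint union with $U$. By Lemma~\ref{lem:normal}(1), all members of $\mathcal X:=\{W\cdot t:t\in T_k\}$ are then nonempty. Since $d\notin G$, equivalence~\eqref{eq:lookup} holds for all $X\in\mathcal X$ and all $\nu$. By Lemma~\ref{lem:transfer}, $\gamma(\theta)$ is not valid. So the equivalences hold for proper formulas.

It remains to identify the proper formulas. If every formula announced in $\theta$ has a satisfiable instance, then $\theta$ is proper by~\eqref{eq:subst}. Conversely, if $\theta$ is proper, each formula $\varphi$ announced in it is proper and consistent. The equivalences for $\neg\varphi$ then show that $\gamma(\varphi)$ is satisfiable. Both decidability claims now follow from Lemma~\ref{lem:decide}(1).
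\end{proof}

For truthful principles, the number of bystanders thus makes no difference once it is positive. In particular, (1) gives decidability when principles and instances are drawn from one language with infinitely many agents, since the procedure is uniform in $G$.

The dichotomy reflects when two updates must give a proposition the same truth value. Without a bystander, it is enough that they agree on the current connected component. A principle can exploit this, either to make two announcements commute or to assert that a path exists. A bystander may consider possible states outside that component, so two updates can be told apart unless they are equal in $\TT$. By Lemma~\ref{lem:normal}, those equalities leave the structure of updates close enough to a tree for its MSO theory to be decidable.

We next apply this to the eventual notions.

\begin{theorem}\label{thm:forms}
Let $H\neq G$ and let $\varphi\in\Lang^*(G)$ be truthful. Over S5, the following hold.
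\begin{enumerate}
\item Every instance of $\varphi$ is successful iff $\varphi$ or $\neg\varphi$ belongs to $\Core(G,H)$.
\item Every instance of $\varphi$ is eventually self-refuting iff no instance of $\varphi$ is satisfiable.
\item If $|H\setminus G|\geq2$, there is an algorithm that, given a satisfiable $\varphi\in\Lang(G)$ and $i,j\in\{0,1\}$, decides whether every instance of $\varphi$ has the property $E_{ij}$. The same holds for $SE_{ij}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $s\in\TT$ be the class of $\varphi$. By Lemma~\ref{lem:decide}(2), $s$ is also the class of a proper formula. If $s\neq0$, that formula is the last member of an admissible sequence, so Lemmas~\ref{lem:normal} and~\ref{lem:forever} apply to $s$.

(1) By Theorem~\ref{thm:dichotomy}(1), every instance is successful iff $[!\varphi]\varphi$ is context valid, that is, iff $ss=s$. By Lemma~\ref{lem:normal}(1), this holds iff $s=1$ or $s=0$. These two cases say that $\varphi$, respectively $\neg\varphi$, is context valid.

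(2) An unsatisfiable formula is vacuously eventually self-refuting. If some instance of $\varphi$ is satisfiable, then $s\neq0$, and Lemma~\ref{lem:forever} shows that $\Omega\varphi$ is consistent. By Theorem~\ref{thm:dichotomy}(1), $\Omega\gamma(\varphi)$ is satisfiable. So $\gamma(\varphi)$ is not eventually self-refuting.

(3) Apply Theorem~\ref{thm:dichotomy}(3) to the formulas in~\eqref{eq:eventual}.
\end{proof}

Failures of substitution for particular Moorean principles are discussed in~\cite{HHI13}. Parts (1) and (2) show that, given a bystander, every nontrivial truthful schema suffers such a failure. Since S5 models are K45 models, the counterexamples also apply in the setting of~\cite{Yamada}. There, every epistemic instance of $p\land\neg\Box_ap$ is transfinitely eventually self-refuting. By (2), no satisfiable epistemic schema that leaves an agent unmentioned can play this role for the finite notion. The assumption $H\neq G$ cannot be dropped: with only one agent, every epistemic instance of the Moore schema is eventually self-refuting~\cite{HollidayIcard}.

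The questions in (3) do not always have a negative answer. For example, every instance of $\Box_ap$ is a strong eventual true lie, because announcing it when it is false leaves $a$ with no accessible state.

Finally, we show that three natural extensions of Theorem~\ref{thm:dichotomy} fail. Let $!^\infty\varphi$ be the program that announces $\varphi$ through the ordinals, taking intersections at limits, until the context is stable; it is executable at the states that survive. Let $C_G$ be the usual common knowledge operator, with paths confined to the current context.

\begin{proposition}[Extension to richer languages]\label{prop:extensions}
Let $H\neq G$.
\begin{enumerate}
\item Schematic validity of truthful formulas with the programs $!^\infty\varphi$ is $\Pi^0_1$-hard.
\item If $|G|\geq2$, schematic validity of truthful formulas with $C_G$ is $\Pi^0_1$-hard.
\item If $|G|\geq2$, the full set $\Core(G,H)$, in which $\up\bot$ may occur, is $\Pi^1_1$-hard.
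\end{enumerate}
\end{proposition}
\begin{proof}
We use the formulas from the proof of Lemma~\ref{lem:closed}.

(1) Consider $\langle!^\infty\kappa\rangle\eta$. In the stable context, $\kappa$ holds at every remaining state. So a satisfiable instance implies halting, by the argument for one agent. If the machine halts, use the finite model from that argument, with the universal relation for every agent. There $\kappa$ holds everywhere, and $!^\infty\kappa$ changes nothing.

(2) Consider $\mathrm{Init}(\bar p)\land C_G\chi\land\neg C_G\neg\mathrm{Halt}(\bar p)$. A satisfiable instance implies halting by~\eqref{eq:path}. If the machine halts, modify the model for $|G|\geq2$ as follows. Let the agents in $G$ also know the second coordinate, give the bystanders the universal relation, and use $\Diamond_c$ in place of $\Diamond_a$ in $\mathrm{now}_l$. The $G$-component of $(0,K)$ then consists exactly of the $\chi$-states, so the instance holds at $(0,K)$.

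(3) Let $\theta'$ result from $\theta$ by replacing each letter $p$ by $[\up\bot]p$. The truth set of any instance of $[\up\bot]p$ is independent of the context, so it can serve as an ordinary valuation of $p$. Hence $\theta'\in\Core(G,H)$ if $\theta$ is valid. The converse holds because $\theta'$ and $\theta$ agree in ordinary models. Now apply Proposition~\ref{prop:MM}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Over S5, the schematic validities of iterated truthful announcements are decidable exactly when there is a bystander. With two bystanders, decidability extends to believed announcements of formulas that have satisfiable instances. In these settings, the high undecidability of ordinary validity depends on the rigidity of proposition letters. It returns as soon as rigid propositions can be defined by announcing a contradiction. The structure behind the decision procedure also shows that, given a bystander, success and finite eventual self-refutation are guaranteed only by trivial truthful schemas.

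Several questions remain. Our algorithm has no elementary bound on its running time, and we have not determined the complexity of the decidable cores or the exact degrees of the undecidable ones. We have also not given a natural axiomatization extending that of~\cite{HHI12}. The proofs use reflexivity, so they do not settle the case of initial K45 or KD45 models. Finally, Proposition~\ref{prop:extensions}(1) iterates a formula that itself contains a star. It leaves open whether decidability survives when iteration through all ordinals is applied only to epistemic formulas, as in the transfinite notions of~\cite{Yamada}.

\begin{thebibliography}{99}
\bibitem{TrueLies} T.~{\AA}gotnes, H.~van Ditmarsch, and Y.~Wang. True lies. \emph{Synthese} 195, 4581--4615, 2018.

\bibitem{vanBenthem} J.~van Benthem. Open problems in logical dynamics. In \emph{Mathematical Problems from Applied Logic I}, 137--192. Springer, 2006.

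\bibitem{GKWZ} D.~M. Gabbay, A.~Kurucz, F.~Wolter, and M.~Zakharyaschev. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{GG} J.~Gerbrandy and W.~Groeneveld. Reasoning about information change. \emph{Journal of Logic, Language and Information} 6, 147--169, 1997.

\bibitem{HalpernVardi} J.~Y. Halpern and M.~Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. \emph{Journal of Computer and System Sciences} 38, 195--237, 1989.

\bibitem{HHI12} W.~H. Holliday, T.~Hoshi, and T.~F. Icard. A uniform logic of information dynamics. In \emph{Advances in Modal Logic 9}, 348--367. College Publications, 2012.

\bibitem{HHI13} W.~H. Holliday, T.~Hoshi, and T.~F. Icard. Information dynamics and uniform substitution. \emph{Synthese} 190, 31--55, 2013.

\bibitem{HollidayIcard} W.~H. Holliday and T.~F. Icard. Moorean phenomena in epistemic logic. In \emph{Advances in Modal Logic 8}, 178--199. College Publications, 2010.

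\bibitem{LiWang} Li and Wang. An axiomatization for public announcement logic with iterated updates, 2026. Cited as reported in~\cite{YamadaOperators}.

\bibitem{MillerMoss} J.~S. Miller and L.~S. Moss. The undecidability of iterated modal relativization. \emph{Studia Logica} 79, 373--407, 2005.

\bibitem{Plaza} J.~Plaza. Logics of public communications. \emph{Synthese} 158, 165--179, 2007.

\bibitem{Shelah} S.~Shelah. The monadic theory of order. \emph{Annals of Mathematics} 102, 379--419, 1975.

\bibitem{Walukiewicz} I.~Walukiewicz. Monadic second-order logic on tree-like structures. \emph{Theoretical Computer Science} 275, 311--346, 2002.

\bibitem{Yamada} E.~Yamada. Eventual and strong eventual notions in public announcements. arXiv:2609.24006, 2026.

\bibitem{YamadaOperators} E.~Yamada. Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization. arXiv:2611.11911, 2026.
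\end{thebibliography}

\end{document}
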